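\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\vol}{\operatorname{vol}}

\title{Recursive grids: the order of accuracy at every depth,\\ and resistars with corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regular grid with $n^{d-1}$ cells approximates a smooth graph in $\R^d$ with an error $\OO(n^{-2})$, and it locates a point in one step. This paper determines what remains of these two properties when the graph has corners. A recursive grid of depth $h$ cuts each cell by its own affine grid, on at most $h$ levels, and holds an affine function in each final cell. For fixed $d\ge3$ and $h$, we prove that with $n^{d-1}$ cells the best worst-case uniform error, on convex $1$-Lipschitz functions of $d-1$ variables, is of exact order
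\[
n^{-\min(2,\;1+\theta+\dots+\theta^{h-1})},\qquad \theta=\frac{d}{2d-2}.
\]
The second order is thus reached with $\lceil\ln(d-1)/\ln(2-2/d)\rceil$ levels, and not with fewer. The lower bound persists, up to logarithmic factors, for arbitrary convex partitions taken from a fixed dictionary with descriptions of polylogarithmic length. We then solve a problem left open by Deffuant, for sets satisfying a thickness condition. The boundary of an intersection of any number of domains of reach at least $r$ is approximated by a manifold at Hausdorff distance $\OO(n^{-2})$, from an optimal number $\OO(n^{d-1})$ of membership tests. A point is classified in $\OO(d^3\log d)$ real operations, including integer parts, whatever the accuracy.
\end{abstract}

\noindent\textbf{Keywords:} classification, convex approximation, anisotropic grid, simplex star, lower bound.

%=====================================================================
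\section{Introduction.}
%=====================================================================

We consider two questions about a hypersurface $M\subset\R^d$ which has edges and corners:
\begin{itemize}
\item Can $M$ be approximated as accurately as a smooth hypersurface, from a comparable number of calls to an oracle telling on which side of $M$ a point lies?
\item If one grid is not enough, how many nested grids are needed, and what accuracy does each additional level bring?
\end{itemize}

The first question comes from Deffuant \cite{Deffuant}. His recursive simplex stars (resistars) are built on a grid with $n$ points per axis. They approximate a hypersurface of positive reach within $\OO(n^{-2})$, and they classify a point in a cube by a number of tests which does not depend on $n$. They were designed for viability algorithms \cite{Aubin,SaintPierre}, which classify very many points at each iteration. The sets met there are often intersections of smooth domains, whose boundary has reach zero. Keeping the second order and a fast classification for such sets is the problem on which \cite{Deffuant} ends.

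Corners are treated in practice by detecting them and extrapolating the adjacent smooth pieces; see \cite{CohenMulaSomacal} for planar interfaces known through cell averages. Bounds which do not depend on the number of pieces come from convex geometry. For a convex body and an error $n^{-2}$, the main ones are the following:
\begin{itemize}
\item Dudley's polytope \cite{Dudley} has $\OO(n^{d-1})$ facets, which is optimal, but it comes with no fast way to find the relevant facet.
\item A single grid of columns \cite{Bentley} classifies a point in one step, but it has about $n^{2(d-1)}$ cells.
\item Arya, da Fonseca and Mount obtain intermediate trade-offs with quadtrees, and a lower bound for their particular algorithm \cite{AFMquad}. With a hierarchy of Macbeath regions they reach the size $\OO(n^{d-1})$, using $\OO(\log n)$ levels \cite{AFMopt}; see also \cite{AbdelkaderMount}.
\end{itemize}
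In approximation theory, Davydov \cite{Davydov} showed that slicing each cube of a grid in its own direction improves the order of piecewise constant approximation of smooth functions. Sampling numbers of convex functions are studied in \cite{Bonito}. These works do not determine the accuracy attainable with a prescribed number of levels.

This paper determines it. Put $k=d-1\ge2$ and
\begin{equation}\label{eq:S}
\theta=\frac{k+1}{2k},\qquad S_h=1+\theta+\dots+\theta^{h-1}.
\end{equation}
The results are the following, for fixed $d$ and $h$:
\begin{itemize}
\item Trees of affine grids with depth $h$, $n^k$ leaves and an affine function in each leaf approximate convex Lipschitz functions on $[0,1]^k$ with a best worst-case error of exact order $n^{-\min(2,S_h)}$ (Theorem \ref{th:main}). The least depth giving the second order is known exactly, and it is $\log_2d+\OO(1)$.
\item The exponent does not improve if the grids are replaced by any convex partitions with short descriptions (Theorem \ref{th:dict}).
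\item If $M$ bounds an intersection of domains of reach at least $r$, and this intersection is not too thin, then $\OO(n^{d-1})$ oracle calls give a resistar manifold within $\OO(n^{-2})$ of $M$. The classification time does not depend on $n$, and the order of the number of calls is optimal (Theorem \ref{th:set}).
\end{itemize}

The exponent has a simple explanation. A grid with $\omega^{-k}$ cells does not see inside a rounded ridge of width $\omega$. This ridge consists of about $\omega^{-(k-1)/2}$ bricks of size $\omega\times\sqrt\omega\times\dots\times\sqrt\omega$, and each brick can hide a copy of the whole problem with heights multiplied by $\omega$. At the next level, each brick can receive $\omega^{-(k+1)/2}$ cells, which is a grid of relative step $\omega^\theta$. After $h$ levels, the error is $\omega\cdot\omega^\theta\cdots\omega^{\theta^{h-1}}$. We have to prove that no choice of grids does better on these nested ridges, and that no convex function is worse.

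Section 2 defines recursive grids and states the main theorem. Sections 3 and 4 prove the upper and the lower bounds. Section 5 builds the resistars with corners, and section 6 discusses the scope of the results.

%=====================================================================
\section{Recursive grids.}
%=====================================================================

We write $|u|$ for the Euclidean norm. The notations $a\lesssim b$ and $a=\OO(b)$ hide a factor depending only on $d$ and $h$, and in section 5 also on $r$ and $\rho$. Running times count exact operations on real numbers, integer parts and accesses to tables.

\begin{definition}
A \emph{grid} is the partition of $\R^k$ into the \emph{tiles} on which $\lfloor a_1(x)\rfloor,\dots,\lfloor a_k(x)\rfloor$ are constant, where $a_1,\dots,a_k$ are arbitrary real affine functions.

A \emph{recursive grid} is a finite tree of convex cells whose root is $[0,1]^k$. Each internal node carries a grid, and its children are the non-empty intersections of its cell with the tiles. Each leaf carries an affine function. The \emph{depth} is the largest number of grids on a branch. The \emph{error} on a function $f$ is the uniform distance between $f$ and the piecewise affine function given by the leaves.
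\end{definition}

\begin{theorem}\label{th:main}
Fix $d\ge3$ and $h\ge1$. Let $e_h(n)$ be the supremum, over convex $1$-Lipschitz functions $f$ on $[0,1]^k$, of the infimum of the errors on $f$ of recursive grids with depth at most $h$ and at most $n^k$ leaves. For all integers $n\ge1$,
\[
n^{-\min(2,S_h)}\lesssim e_h(n)\lesssim n^{-\min(2,S_h)}.
\]
Consequently, $e_h(n)=\OO(n^{-2})$ if and only if
\[
h\ge h_d:=\left\lceil\frac{\ln(d-1)}{\ln(2-2/d)}\right\rceil .
\]
\end{theorem}

The equality $S_h=2$ never holds, because $\theta$ is rational and not an integer, so it is not a root of a monic integer polynomial. Moreover, $S_h>2$ is equivalent to $\theta^h<1/k$. Hence the last assertion follows from the first. We have $h_d=3$ for $3\le d\le5$, $h_d=4$ for $6\le d\le12$, and $h_d=5$ for $13\le d\le27$. Table \ref{tab} gives some of the orders.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccc|}
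\hline
Depth $h$ & 1 & 2 & 3 & 4 & 5\\
\hline
$d=3$ & 1 & 1.75 & 2 & 2 & 2\\
$d=6$ & 1 & 1.60 & 1.96 & 2 & 2\\
$d=9$ & 1 & 1.56 & 1.88 & 2 & 2\\
$d=20$ & 1 & 1.53 & 1.80 & 1.95 & 2\\
\hline
\end{tabular}
\caption{The order $\min(2,S_h)$, rounded to two decimals.}
\label{tab}
\end{table}

%=====================================================================
\section{Construction and accuracy.}
%=====================================================================

In this section, $f$ is convex and $1$-Lipschitz on $\R^k$. A function given on $[0,1]^k$ is extended by $x\mapsto\min_{x'\in[0,1]^k}(f(x')+|x-x'|)$.

\subsection{Lemmas.}

The second difference
\[
\Delta_x(u)=f(x+u)+f(x-u)-2f(x)
\]
is a convex, even and non-negative function of $u$ which vanishes at $0$. For $t>0$, let $\|\cdot\|_{x,t}$ be the seminorm whose unit ball is $\{u:\Delta_x(u)\le t\}$. By convexity,
\begin{equation}\label{eq:conv}
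\Delta_x(u)\le t\,\|u\|_{x,t}\qquad\text{whenever }\|u\|_{x,t}\le1 .
\end{equation}
These unit balls are the analogues for functions of Macbeath regions. The first lemma is a version of their classical stability (compare \cite[Lemma 2.4]{AFMopt}).

\begin{lemma}\label{lem:stable}
If $\|x'-x\|_{x,t}\le1/5$, then $\frac12\|u\|_{x,t}\le\|u\|_{x',t}\le2\|u\|_{x,t}$ for all $u$.
\end{lemma}

\noindent\textbf{Proof.} Subtracting an affine function, assume $f\ge0=f(x)$. Let $x'=x+sv$, with $0<s<1$ and $\Delta_x(v)\le t$. If $\Delta_x(u)\le t$, convexity gives
\[
\Delta_{x'}((1-s)u)\le 2sf(x+v)+(1-s)\Delta_x(u)\le(1+s)t .
\]
Hence $\|\cdot\|_{x',t}\le\frac{1+s}{1-s}\|\cdot\|_{x,t}$. For $s=1/5$ the factor is $3/2$. Thus $\|x-x'\|_{x',t}\le3/10$, and exchanging the two points gives the factor $13/7$ in the other direction. $\square$

\medskip
The next lemma counts cells. For a single height $t$, it is close to the volume-sensitive bound of \cite{AAFM}. We need it for an intersection of regions taken at several heights. The proof uses the logarithmic Laplace transform, as in \cite{Klartag,BubeckEldan}.

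\begin{lemma}\label{lem:integral}
Let $j\le h$ and $t_1,\dots,t_j>0$, and put
\[
B_x=\{u:\ |u|\le1\ \text{ and }\ \sqrt{t_l}\,\|u\|_{x,t_l}\le1\ \text{ for }l=1,\dots,j\}.
\]
For every $\Lambda>0$, the integral $\int_{[-\Lambda,\Lambda]^k}\vol(B_x)^{-2}\,dx$ is bounded in terms of $k$, $h$ and $\Lambda$ only.
\end{lemma}

\noindent\textbf{Proof.} Replace $f$ by $f+|\cdot|$, which can only shrink $B_x$. The Legendre transform $f^*$ is then bounded below, and its domain has non-empty interior and lies in the ball of radius $2$. Define
\[
\psi_t(x)=t\ln\int e^{(\langle p,x\rangle-f^*(p))/t}\,dp .
\]
Fix $x$ and put $\varphi(p)=f^*(p)-\langle p,x\rangle+f(x)\ge0$. Let $\mu$ be the probability with density proportional to $e^{-\varphi/t}$. The function $\psi_t$ is smooth, $\nabla\psi_t(x)$ is the mean of $\mu$, and $t\nabla^2\psi_t(x)$ is its covariance. We claim that
\begin{equation}\label{eq:hess}
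t\,\|u\|_{x,t}^2\le(2ed)^2\,\nabla^2\psi_t(x)[u,u].
\end{equation}
By homogeneity we may assume $\|u\|_{x,t}=1$, so that $\Delta_x(u)=t$.

For all real $s$, we have $f(x+su)\ge f(x)-t+s(f(x+u)-f(x))$. For $s\notin[0,1]$ this holds even without the term $-t$. For $s\in[0,1]$ it follows from $f(x+su)\ge f(x)+s(f(x)-f(x-u))$. By the Hahn--Banach theorem, this minorant extends to an affine minorant of $f$ on $\R^k$. Its slope $p_+$ satisfies $\varphi(p_+)\le t$. Replacing $u$ by $-u$ gives $p_-$, with $\varphi(p_-)\le t$ and $\langle p_+-p_-,u\rangle=t$.

Let $a$ and $\sigma^2$ be the mean and the variance of $\langle p,u\rangle$ under $\mu$. The map $T(p)=(1-\frac1d)p+\frac1dp_\pm$ satisfies $\varphi(Tp)\le\varphi(p)+t$, and its Jacobian $(1-\frac1d)^{d-1}$ is at least $1/e$. The image of $\mu$ by $T$ is therefore at most $e^2\mu$. By the Cauchy--Schwarz inequality,
\[
\tfrac1d\,|\langle p_\pm,u\rangle-a|=\Big|\int(\langle Tp,u\rangle-a)\,d\mu(p)\Big|\le e\sigma .
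\]
Thus $t\le2ed\sigma$, which is (\ref{eq:hess}).

Now let $\Psi(x)=|x|^2/2+\sum_l\psi_{t_l}(x)$. By (\ref{eq:hess}), $B_x$ contains the ellipsoid $\nabla^2\Psi(x)[u,u]\le(2ed)^{-2}$. Hence $\vol(B_x)^{-2}\lesssim\det\nabla^2\Psi(x)$. The map $\nabla\Psi$ is injective and sends $[-\Lambda,\Lambda]^k$ into the ball of radius $\Lambda\sqrt k+2h$. The integral of its Jacobian is at most the volume of this ball. $\square$

\medskip
We call \emph{box} the image of $[-1,1]^k$ by an invertible linear map, and we put $A=8k^2$. The exchange procedure in the next proof is the one used for barycentric spanners \cite{AwerbuchKleinberg}.

\begin{lemma}\label{lem:box}
Let $P$ be a box and $W$ a closed symmetric convex set with $P/H\subset W\subset P$. There are a box $P'$ with $W/A\subset P'\subset W$, and a rectangular array of translates of $P'$, taken from one grid, which covers a neighbourhood of $P$ and is contained in $AP$. They can be found with $\OO(\ln 2H)$ calls to any test which accepts the points of $W/2$ and rejects the points outside $W$.
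\end{lemma}

\noindent\textbf{Proof.} Assume $P=[-1,1]^k$. We maintain a basis $v_1,\dots,v_k$ in $W$, starting from the standard basis divided by $H$. Test the $\OO(1)$ vectors $\sum a_iv_i$ with $a_i\in\frac1{4k}\Z$ and $\max|a_i|=2$. If one is accepted, it replaces a $v_i$ with $|a_i|=2$, and we start again. Each exchange doubles $|\det(v_i)|$, so there are $\OO(\ln2H)$ exchanges.

Let $T$ be the matrix of the final basis. Then $W\subset8T[-1,1]^k$. Otherwise $W/4$ would contain a vector $\sum a_iv_i$ with $\max|a_i|=2$. Rounding the $a_i$ towards zero to multiples of $\frac1{4k}$ moves it by a vector of $W/4$, and this would give an accepted vector.

Let $E$ be the image of the unit ball by $T/k$, so that $E\subset W\subset8k^{3/2}E$. Take for $P'$ the right-angled box having the axes of $E$, with $P'\subset E\subset\sqrt kP'$. For the array, take the closed tiles which meet the cube with these axes circumscribed to the ball of radius $\sqrt k$. They lie within distance $k+2\sqrt k\le A$ of the origin. $\square$

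\subsection{The algorithm.}

Put $S=S_h$, $\Lambda=5hA$ and $\kappa(\gamma)=2\gamma\sum_{l=1}^{h-1}(\frac12+\gamma)^{-l}$. With $S_0=0$, the relations $S=S_{h-1}+\theta^{h-1}=1+\theta S_{h-1}$ give
\begin{equation}\label{eq:id}
\theta^{h-1}\Big(1-\kappa\big(\tfrac1{2k}\big)\Big)=\theta^{h-1}-\frac{S_{h-1}}k=2-S .
\end{equation}
By continuity, we can fix a positive $\gamma$ close to $\frac1{2k}$, depending only on $d$ and $h$, as follows.
\begin{itemize}
\item If $S>2$, take $\gamma<\frac1{2k}$ with $\kappa(\gamma)>1$, and put $Y=1$.
\item If $S<2$, take $\gamma>\frac1{2k}$ with $\kappa(\gamma)<1$ and $\gamma-\frac1{2k}\le\gamma(2-S)$, and put $Y=4\Lambda\sqrt k\,n$.
\end{itemize}
In both cases, put
\[
Y_j=Y^{\theta^{j-1}},\qquad \epsilon=n^{-2}Y^{2-S}\lesssim n^{-\min(2,S)} .
\]

Each node other than the root has a centre $c$, a box $P$ and a resolution $m$. Its cell is contained in its closed tile $c+P$. We keep the nodes whose cell is empty, so that the children of a node form a full table. The nodes of depth $1$ are the $(n+1)^k$ cubes of the grid $\lfloor nx_i\rfloor$ which meet $[0,1]^k$, with $m=n$. A node of depth $j\ge1$ is treated as follows.

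\begin{enumerate}
\item Let $\tau=\max_{u\in\Lambda P}\Delta_c(u)$. Choose a \emph{height} $t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ such that $\tau\le t$, and such that $t<4\tau$ if $t>\epsilon$.
\item If $t=\epsilon$, the node is a leaf. It receives an affine function within $\epsilon$ of $f$ on $c+P$.
\item Otherwise, put
\[
y=tm^2,\qquad z=\frac y{Y_j},\qquad m'=m\,Y_j^{1/(2k)}z^\gamma,\qquad
W=\Big\{u\in\frac m{m'}P:\ 8\Lambda m'\sqrt t\,\|u\|_{c,t}\le1\Big\}.
\]
Apply Lemma \ref{lem:box} to $P$ and $W$. The tiles of the array, translated by $c$, are the children. They have the box $P'$ and the resolution $m'$.
\end{enumerate}

Step 2 is possible because a supporting affine function $L_c$ at $c$ satisfies
\begin{equation}\label{eq:support}
0\le(f-L_c)(c+u)\le\Delta_c(u).
\end{equation}
Step 3 needs $m'\ge m$. By induction $m\ge n$, so $y\ge\epsilon n^2=Y^{2-S}\ge1$. If $S>2$, then $m'/m=y^\gamma\ge1$. If $S<2$, then $m'/m\ge Y^{\gamma(2-S)-(\gamma-1/(2k))}\ge1$.

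We stop at depth $h$. The boxes decrease along a branch, so the tiles of all the descendants of a node lie in $c+hAP=c+\Lambda P/5$. Lemma \ref{lem:stable} then gives
\begin{equation}\label{eq:compare}
\tfrac12\|\cdot\|_{c,t}\le\|\cdot\|_{x,t}\le2\|\cdot\|_{c,t}\qquad\text{for every $x$ in the tile of a descendant.}
\end{equation}

\subsection{Bounding the depth and the size.}

\begin{proposition}\label{prop:depth}
Every node of depth $h$ has height $\epsilon$. At a node of height larger than $\epsilon$, we have $z\ge1$ if $S>2$, and $z\le1$ if $S<2$.
\end{proposition}

\noindent\textbf{Proof.} Consider an internal node of depth $j\ge1$, and a child with centre $c'$ and height $t'>\epsilon$. For $u\in\Lambda P'$, the inclusion $P'\subset W$ and (\ref{eq:compare}) give $\|u\|_{c',t}\le1/(4m'\sqrt t)$. This is at most $1$, because $m'\sqrt t\ge\sqrt y\ge1$. By (\ref{eq:conv}), $t'<4\tau'\le\sqrt t/m'$. Therefore
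\[
y'\le\sqrt t\,m'=\sqrt y\,Y_j^{1/(2k)}z^\gamma,\qquad\text{that is,}\qquad z'\le z^{1/2+\gamma}.
\]
If $S>2$, then $z=y\ge1$. If $S<2$, the Lipschitz bound gives $\tau\le\Lambda\sqrt k/n$ at depth $1$. Hence $z\le1$ at depth $1$, and then at all depths.

Suppose that a node of depth $h$ has height $t_h>\epsilon$, and index the quantities along its branch by the depth. We have $z_l\ge z_h^{(1/2+\gamma)^{l-h}}$. With (\ref{eq:id}), we get
\[
t_h=\frac{Y_hz_h}{m_h^2}=\frac{Y_hz_h}{n^2\prod_{l<h}Y_l^{1/k}z_l^{2\gamma}}
=\epsilon\,z_h\prod_{l<h}z_l^{-2\gamma}\le\epsilon\,z_h^{1-\kappa(\gamma)}\le\epsilon
\]
in both cases. This is a contradiction. $\square$

\begin{proposition}\label{prop:size}
The number of nodes of depth $j+1$ whose ancestors have given heights $t_1,\dots,t_j$ is
\begin{equation}\label{eq:count}
\OO\Big(n^k\prod_{l\le j}z_l^{\,k\gamma-1/2}\Big).
\end{equation}
The total number of nodes is $\OO(n^k)$.
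\end{proposition}

\noindent\textbf{Proof.} The heights determine $y_l$, $z_l$ and $m_{l+1}$ for $l\le j$. Take one of these nodes and put $V=\vol(m_{j+1}P_{j+1})$. At each of its ancestors other than the root,
\[
m'W=\{u\in mP:\ N(u)\le1\},\qquad\text{where } N=8\Lambda\sqrt t\,\|\cdot\|_{c,t}.
\]

We first bound $V$ from below. We have $m_1P_1=[-\frac12,\frac12]^k$ and $P'\supset W/A$. By (\ref{eq:compare}) and induction, $m_{j+1}P_{j+1}$ contains $\frac12(16\Lambda A)^{-j}B_x$ for every $x$ in the tile of the node. Thus $\vol(B_x)\lesssim V$.

We then bound $V$ from above. At an ancestor, some $u\in\Lambda P$ has $\Delta_c(u)>t/4$, and so $\|u\|_{c,t}>1/4$ by (\ref{eq:conv}). The vector $v=mu/\Lambda\in mP$ has $N(v)>2\sqrt y$. The translates of $m'W$ by $iv/\sqrt y$, for the integers $0\le i\le\sqrt y$, are disjoint and lie in $2mP$. Hence $\vol(m'P')\le2^k\vol(mP)/\sqrt y$, and $V\lesssim\prod_{l\le j}y_l^{-1/2}$.

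The tile has volume $V/m_{j+1}^k$. The two bounds give
\[
1=\int_{\rm tile}m_{j+1}^k\frac V{V^2}\,dx\lesssim m_{j+1}^k\prod_{l\le j}y_l^{-1/2}\int_{\rm tile}\frac{dx}{\vol(B_x)^2}
=n^k\prod_{l\le j}z_l^{\,k\gamma-1/2}\int_{\rm tile}\frac{dx}{\vol(B_x)^2}.
\]
A point belongs to the enlarged tile $c+hAP$ of at most $(hA+1)^k$ children of a given node. It therefore belongs to $\OO(1)$ tiles of depth $j+1$. All the tiles lie in $[-\Lambda,\Lambda]^k$. Summing over the nodes and applying Lemma \ref{lem:integral} gives (\ref{eq:count}).

When $t_1,\dots,t_{l-1}$ are fixed, $z_l$ ranges in a geometric sequence of ratio $2$. If $S>2$, then $z_l\ge1$ and the exponent $k\gamma-1/2$ is negative. If $S<2$, then $z_l\le1$ and the exponent is positive. In both cases, we can sum (\ref{eq:count}) successively over $t_j,\dots,t_1$, and the result is $\OO(n^k)$. $\square$

\medskip
We have obtained the error $\epsilon$ with depth at most $h$ and $\OO(n^k)$ nodes. Dividing $n$ by a constant proves the upper bound of Theorem \ref{th:main}; for bounded $n$, one leaf is enough. The tables hold $\OO(n^k)$ numbers. An evaluation takes one affine map and one table access per level, and then the affine function of the leaf.

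\subsection{Construction by dichotomies.}

A \emph{comparison} is a question ``is $f(x)\le a$?'', with $x\in\R^k$ and $a\in\R$. At the second order, a bounded number of comparisons per node is enough on average.

\begin{proposition}\label{prop:oracle}
Let $h=h_d$. If $f$ is convex and $1$-Lipschitz on $\R^k$ and $|f(0)|\le1$, the algorithm can be run with $\OO(n^k)$ comparisons. Its error is at most $\epsilon=n^{-2}$.
\end{proposition}

\noindent\textbf{Proof.} Values of $f$ are computed within $\epsilon/\Lambda$. From a guess with an unknown error $a\epsilon$, doubling followed by dichotomy does this in $\OO(\ln(2+a))$ comparisons. The three steps need the following information.
\begin{itemize}
\item In step 1, the maximum $\tau$ is attained at a vertex of $\Lambda P$. Given an estimate $\hat\tau$ within $\epsilon/4$, the least $t\in\{\epsilon,2\epsilon,\dots\}$ with $t\ge\hat\tau+\epsilon/4$ is a valid height.
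\item In step 2, $0\le f-L_c\le\epsilon/\Lambda$ on $c+P$. Interpolating the computed values at $c$ and at the centres of $k$ pairwise adjacent facets gives an error at most $(4k+3)\epsilon/\Lambda\le\epsilon$.
\item In step 3, the test of Lemma \ref{lem:box} checks that $u\in(m/m')P$ and compares an estimate of $\Delta_c(8\Lambda m'\sqrt t\,u)$ with $3t/4$.
\end{itemize}

We first compute $f$ on the lattice of the centres of the first grid, up to distance $\Lambda/n$ from $[0,1]^k$ in each coordinate. We proceed row by row. The first two points of a row cost $\OO(\ln2n)$. For the others, we guess by linear extrapolation, with an error equal to a second difference plus $\OO(\epsilon)$. The second differences of a row are non-negative, and their sum telescopes to at most $2/n=2n\epsilon$. A row thus costs $\OO(n)$, and the lattice costs $\OO(n^k)$. Since $\Lambda$ is even, this gives all the heights at depth $1$.

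Consider a node of depth $1$ with height $H\epsilon$. By (\ref{eq:support}), the computed values give an affine function $L$ with $|f-L|\lesssim H\epsilon$ and $|L-L_c|\lesssim H\epsilon$ on its enlarged tile $c+\Lambda P$. At the internal nodes of its subtree, the proof of Proposition \ref{prop:depth} gives $y\le H$, $t\le H\epsilon$ and $m'\sqrt t=y^{1/2+\gamma}\le H$. Hence $W\supset P/(8H)$, and each node needs $\OO(\ln2H)$ second differences. They involve points within distance $\OO(\sqrt H/n)$ of the tile of depth $1$.

At these points $f-L\ge-bH^2\epsilon$, and in the tiles of the subtree $f-L\le bH^2\epsilon$, for a constant $b$. One comparison tells whether $f-L>(3b+2)H^2\epsilon$ at an end point of a second difference. In that case the second difference exceeds $2H\epsilon$. This can only occur in step 3, where the test then rejects. Otherwise the value is computed in $\OO(\ln2H)$ comparisons.

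Each node of the subtree therefore costs $\OO(\ln^22H)$. The leaves of depth $1$ have $H=1$, and we charge each other node of depth $1$ to one of its children. Since $z_1=H$, (\ref{eq:count}) bounds the total by a constant times $n^k\sum_{H=1,2,4,\dots}H^{k\gamma-1/2}\ln^22H\lesssim n^k$. $\square$

%=====================================================================
\section{Lower bound on the error at a given depth.}
%=====================================================================

We prove together the lower bound of Theorem \ref{th:main} and the following theorem. It shows that the exponent is not due to the regularity of the grids.

\begin{theorem}\label{th:dict}
Let $n,w\ge1$. Let $\mathcal D$ be a dictionary of at most $2^w$ partitions of $[0,1]^k$, each into at most $2^w$ convex sets. Consider the trees defined as recursive grids, with the partitions of $\mathcal D$ in place of the grids. There is a convex $1$-Lipschitz function on which every such tree, with depth at most $h$ and at most $n^k$ leaves, has an error $\gtrsim w^{-h}n^{-S_h}$.
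\end{theorem}

If $\nabla^2F\ge\mu I$ on a convex set $C$, and $F$ is within $\epsilon$ of an affine function on $C$, then the second difference at the middle of a chord gives
\begin{equation}\label{eq:diam}
\operatorname{diam}(C)^2\le16\epsilon/\mu .
\end{equation}
Applied to $|x|^2/(2\sqrt k)$, this shows that each leaf has volume $\OO(\epsilon^{k/2})$. Hence $e_h(n)\gtrsim n^{-2}$, and only the bound $n^{-S_h}$ remains to be proved.

\subsection{Slabs and bricks.}

Put $Q=[-1,1]^k$, $\lambda=2k+4$ and $\eta=1/(12k^2\lambda)$.

\begin{lemma}\label{lem:shift}
Let $D$ be a bounded convex set of positive volume, and $u\in\lambda(D-D)$. Consider at most $2k-1$ affine functions $a$ with $|a(u)-a(0)|\le1$. For at least half of the points $x\in D$, we have $x+\eta u\in D$ and $\lfloor a(x+\eta u)\rfloor=\lfloor a(x)\rfloor$ for all these functions.
\end{lemma}

\noindent\textbf{Proof.} Write $u=\lambda(q-q')$ with $q,q'\in D$. The subset $(1-\lambda\eta)D+\lambda\eta q'$ of $D$ stays in $D$ when it is translated by $\eta u$. So the first condition fails for a proportion at most $k\lambda\eta$ of $D$.

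For a non-constant $a$, let $L$ be the length of $a(D)$, and $b=|a(u)-a(0)|\le\min(1,\lambda L)$. The closure of $D$ contains the cones joining any level section of $a$ to two points where $a$ is extreme. Hence the density of $a(x)$, for $x$ uniform in $D$, is at most $k/L$. The integer part changes only if $a(x)$ lies in one of at most $L+2$ intervals of length $\eta b$. This has probability at most $k\eta b(1+2/L)\le3k\lambda\eta$. The total is at most $6k^2\lambda\eta=1/2$. $\square$

\medskip
Put $\ell_1(x)=x_1$, and $\ell_i(x)=x_1+\eta x_i/8$ for $2\le i\le k$. These forms are a basis, so $|u|\le A_0\max_i|\ell_i(u)|$ for a constant $A_0$. Let $\omega>0$ be smaller than a suitable constant.

\begin{definition}
A \emph{slab} is a set $\{|\ell_i-p|\le\omega\}$ with $p\in[-2,2]$. Its \emph{bricks} are its subsets on which the integers $\lfloor x_l/(2\sqrt\omega)\rfloor$, $2\le l\le k$, take given values; we keep those which meet $Q$. A brick $R$ of centre $b$ is mapped onto $Q$, up to boundary points, by
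\[
\iota_R(x)=\Big(\frac{\ell_i(x)-p}\omega,\frac{x_2-b_2}{\sqrt\omega},\dots,\frac{x_k-b_k}{\sqrt\omega}\Big).
\]
A convex subset of $Q$ is \emph{long} if it has positive volume and contains two points whose first coordinates differ by at least $\eta$.
\end{definition}

The map $\iota_R$ multiplies volumes by $\omega^{-(k+1)/2}$. Put $c_1=\min(A_0^{-k}/2,\lambda^{-k}/8,1/(32k))$, and consider a finite partition of a long set $C$ into convex parts.
\begin{itemize}
\item The partition is \emph{coarse} if it has fewer than $c_1\omega^{-k}\vol(C)$ non-empty parts.
\item The \emph{pieces} of a slab are the sets $\iota_R(K\cap R)$, where $K$ is a part and $R$ a brick of the slab.
\item The slab \emph{defeats} the partition if the volumes of its long pieces add up to at least $c_1\omega^{-(k-1)/2}\vol(C)$.
\end{itemize}

\begin{lemma}\label{lem:slab}
Consider a coarse partition of a long set $C$.
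\begin{enumerate}
\item[(a)] If it is induced by a grid, it is defeated by one of the $\OO(1)$ slabs with $p\in\frac\eta4\Z$.
\item[(b)] In all cases, it is defeated with probability at least $\eta/(96k^2)$ by a slab with $i$ uniform in $\{1,\dots,k\}$ and $p$ independent and uniform in $[-2,2]$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Call a part \emph{large} if its volume exceeds $(A_0\omega)^k$. The large parts cover at least half of $C$. A large part $K$ has a chord longer than $A_0\omega$. Shortening this chord, we get an index $i$ and a vector $u$ with
\begin{equation}\label{eq:u}
u\in K-K,\qquad \ell_i(u)=\omega,\qquad |u|\le A_0\omega\le\sqrt\omega .
\end{equation}
If $x$ and $x+\eta u$ lie in the same part and in the same brick of a slab of index $i$, their piece is long or has volume zero. Note also that $\ell_i(C)$ has length at least $3\eta/4$ for every $i$.

(a) Choose one large part, with its $i$ and $u$. Let $g$ be the centroid of $C$. Minkowski's inclusion $g-\overline C\subset k(\overline C-g)$ (see \cite{BonnesenFenchel}) implies $g+(C-C)/(k+2)\subset C$. The image of $(g+C)/2$ by $\ell_i$ is an interval of length at least $3\eta/8$. Hence some $x_0\in(g+C)/2$ has $p:=\ell_i(x_0)\in\frac\eta4\Z$, and
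\[
x_0+(C-C)/\lambda\subset C .
\]
Let $D$ be the intersection of $C$ with the slab $(i,p)$. It contains $x_0$ and $x_0+u/\lambda$, so $u\in\lambda(D-D)$.

Cut $C$ into at most $4/\omega$ slices on which $\ell_i$ varies by at most $\omega$. If $C'$ is the largest slice and $x'\in C'$, then $x_0+(C'-x')/\lambda\subset D$. Thus $\vol(D)\ge\lambda^{-k}\omega\vol(C)/4$.

By (\ref{eq:u}), Lemma \ref{lem:shift} applies to $D$, with the $k$ functions defining the grid and the $k-1$ functions $x_l/(2\sqrt\omega)$. So at least half of $D$ is mapped into long pieces. Multiplying by $\omega^{-(k+1)/2}$ gives the required volume.

(b) Apply Lemma \ref{lem:shift} to each large part $K$, with its own $i$ and $u$ and the functions $x_l/(2\sqrt\omega)$. The points $x$ which it provides fill at least a quarter of $C$. For each of them, the slab has index $i$ and contains $x$ and $x+\eta u$ with probability at least $\omega/(4k)$. Let $U$ be the volume of the points for which this occurs. Its mean is at least $\omega\vol(C)/(16k)$.

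By the density bound in the proof of Lemma \ref{lem:shift}, any slab meets $C$ in a volume at most $3k\omega\vol(C)/\eta$, and this bounds $U$. Therefore $U\ge\omega\vol(C)/(32k)$ with probability at least $\eta/(96k^2)$. The slab then defeats the partition. $\square$

\subsection{A convex function with nested ridges.}

Let $\omega_0$ be small and $\omega_j=\omega_0^{\theta^j}$. The only brick of level $0$ is $[0,1]^k$, identified with $Q$ by $x\mapsto2x-(1,\dots,1)$. In the coordinates of each brick of level $j<h$, we choose $J$ slabs with $\omega=\omega_j$. Their bricks are its \emph{sub-bricks}. They have level $j+1$, and the maps $\iota_R$ give their coordinates. The \emph{trace} of a set in a brick is its intersection with this brick and with all the ancestors of the brick, written in the coordinates of the brick.

We allow the trivial partition, so that all the leaves of a tree can be put at depth exactly $h$. The slabs are chosen as follows.
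\begin{itemize}
\item For Theorem \ref{th:main}, we take the $J=\OO(1)$ slabs of Lemma \ref{lem:slab}(a). A grid remains a grid in the coordinates of any brick.
\item For Theorem \ref{th:dict}, there are $2^{\OO(w)}$ pairs made of a possible cell of depth less than $h$ and a partition of $\mathcal D$. We treat the bricks one at a time, from level $0$ on. By Lemma \ref{lem:slab}(b) and a union bound over the pairs, $J=\OO(w)$ independent slabs have the property below with positive probability. We fix such a choice.
\end{itemize}
In both cases, the slabs do not depend on the tree, and they have the following property:
\begin{quote}
$(\ast)$ If a node has a long trace in a brick of level less than $h$, and its children induce a coarse partition of this trace, then one of the slabs of the brick defeats this partition.
\end{quote}

\begin{lemma}\label{lem:function}
There are a number $\beta'$, with $1/J\lesssim\beta'\le1$, and a convex function $F$ which is $2\sqrt k$-Lipschitz on $Q$, with the following property. In the coordinates of any brick of level $j\le h$, the function $F/\prod_{l<j}(\beta'\omega_l)$ has Hessian at least $I/4$ on $Q$.
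\end{lemma}

\noindent\textbf{Proof.} Fix a smooth function $0\le\chi\le1$, equal to $1$ on $\frac32Q$ and supported in the interior of $2Q$. By backward induction, we define for each brick $R$ a smooth function $G_R$, supported in $2Q$, with $\nabla^2G_R\ge-\frac34I$. At level $h$, put $G_R=0$. At level $j<h$, with $\omega=\omega_j$, put
\[
G_R=\Gamma+\beta'\omega\sum_{R'}G_{R'}\circ\iota_{R'},\qquad
\Gamma=\beta\chi\sum_{(i,p)}\sqrt{(\ell_i-p)^2+\omega^2}.
\]
The sums run over the sub-bricks and over the slabs of $R$. Here $\beta=c_2/J$ for a small constant $c_2\le1$, and $\beta'=\beta/(12\cdot3^k)$. The doubled sub-bricks $\iota_{R'}^{-1}(2Q)$ lie in $\frac32Q$, because $\omega$ is small.

The terms of $\nabla^2\Gamma$ containing a derivative of $\chi$ have total norm $\OO(\beta J)$. We choose $c_2$ so that this is at most $1/2$. The other terms are positive semidefinite. The second derivative of $\sqrt{s^2+\omega^2}$ is at least $1/(12\omega)$ for $|s|\le2\omega$. For a sub-brick $R'$ of a slab of index $i$, put
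\[
q_{R'}(u)=\omega\,|\iota_{R'}(u)-\iota_{R'}(0)|^2=\ell_i(u)^2/\omega+u_2^2+\dots+u_k^2 .
\]
A point belongs to at most $3^k$ doubled sub-bricks of each slab, and $3^kJ\beta'\le1/4$. Therefore
\begin{equation}\label{eq:gamma}
\nabla^2\Gamma(x)[u,u]\ge-\tfrac34|u|^2+\beta'\sum_{R':\ \iota_{R'}(x)\in2Q}q_{R'}(u).
\end{equation}
The term $\beta'\omega\,G_{R'}\circ\iota_{R'}$ has Hessian at least $-\beta'q_{R'}$, and it vanishes outside the doubled sub-brick. Hence $\nabla^2G_R\ge-\frac34I$.

Suppose now that $\nabla^2E\ge I$ on $2Q$. Remove from $E+G_R$ the term of one sub-brick $R'$. By (\ref{eq:gamma}), the rest has Hessian at least $\beta'q_{R'}$ on the doubled sub-brick. This means that
\[
\frac1{\beta'\omega}(E+G_R)\circ\iota_{R'}^{-1}=E'+G_{R'},\qquad\text{with }\nabla^2E'\ge I\text{ on }2Q .
\]
Take $F=|x|^2/2+G_{R_0}$, where $R_0$ is the brick of level $0$. The bound on the Hessians follows by induction on the level. The function $F$ is convex on $\R^k$ and equals $|x|^2/2$ outside $2Q$. Its derivative along any line is monotone, so it is $2\sqrt k$-Lipschitz on $Q$. $\square$

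\subsection{Counting the leaves.}

Put $\epsilon_h=\eta^2/128$ and $\epsilon_j=\beta'\omega_j\epsilon_{j+1}$, so that $\epsilon_0\gtrsim J^{-h}\omega_0^{S_h}$. Consider a tree of depth $h$ with error at most $\epsilon_0$ on $F$. By Lemma \ref{lem:function} and (\ref{eq:diam}), the trace of a leaf in a brick of level $j$ has diameter at most $8\sqrt{\epsilon_j}$. This has two consequences:
\begin{itemize}
\item in a brick of level $h$, the trace of a leaf is never long;
\item in a brick of level $j<h$, it has diameter at most $\sqrt{\omega_j}$, so it meets at most $2^{k-1}$ sub-bricks of any one slab.
\end{itemize}

\begin{proposition}\label{prop:leaves}
If a node of depth $j<h$ has a long trace $C$ in a brick of level $j$, then at least $(2^{-k}c_1)^{h-j}\,\omega_j^{-k}\vol(C)$ leaves below this node have a non-empty trace in this brick.
\end{proposition}

\noindent\textbf{Proof.} We use a backward induction on $j$. If the partition of $C$ induced by the children is not coarse, each of its parts provides a different leaf, and the bound holds.

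Otherwise, by $(\ast)$, a slab defeats this partition. Its long pieces are traces of children in bricks of level $j+1$. This is impossible for $j=h-1$. For $j<h-1$, we apply the induction hypothesis to each long piece and add up. A leaf is counted at most $2^{k-1}$ times, so the number of leaves is at least
\[
2^{-k}\,(2^{-k}c_1)^{h-j-1}\,\omega_{j+1}^{-k}\cdot c_1\,\omega_j^{-(k-1)/2}\vol(C).
\]
This is the stated bound, because $k\theta+(k-1)/2=k$. $\square$

\medskip
At the root, $C=Q$, so the tree has $\gtrsim\omega_0^{-k}$ leaves. Take $\omega_0=c_3/n$, where the constant $c_3$ is so small that this number exceeds $n^k$ and that all the $\omega_j$ are as small as required above. Every tree with at most $n^k$ leaves then has an error larger than $\epsilon_0\gtrsim J^{-h}n^{-S_h}$ on $F$. In the coordinates of $[0,1]^k$, the function $F/(4\sqrt k)$ is $1$-Lipschitz. This completes the proofs of Theorems \ref{th:main} and \ref{th:dict}. $\square$

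%=====================================================================
\section{Resistars with corners.}
%=====================================================================

\subsection{Definition and statement.}

\begin{definition}
Let $r>0$ and $0<\rho\le\min(1/4,r/16)$. A non-empty set $K\subset X=[0,1]^d$ is an \emph{$(r,\rho)$-domain} if:
\begin{enumerate}
\item[(i)] $\R^d\setminus K$ is a union of open balls of radius $r$;
\item[(ii)] each point of $K$ is within $\frac12\sqrt{r\rho}$ of the centre of a ball of radius $\rho$ contained in $K$.
\end{enumerate}
\end{definition}

Condition (i) holds for closed convex sets and for closed domains whose boundary has reach at least $r$. It is preserved by arbitrary intersections. Condition (ii) is the thickness condition. It holds for all small $\rho$ if each point of $K$ is the apex of a cone of fixed angle and height contained in $K$. This is the case for convex bodies, and for compact transversal intersections of finitely many smooth domains. Some such condition is needed, since an oracle cannot reveal an isolated point.

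\begin{theorem}\label{th:set}
Let $d\ge3$. There is a deterministic algorithm which, given $n$, $r$, $\rho$ and a membership oracle for an $(r,\rho)$-domain $K$ with boundary $M$, makes $\OO(n^{d-1})$ calls and stores $\OO(n^{d-1})$ numbers. These define a function $\widehat F$ on $\R^d$ such that:
\begin{itemize}
\item $\widehat M=\{\widehat F=0\}$ is a compact polyhedral $(d-1)$-manifold without boundary, at Hausdorff distance $\OO(n^{-2})$ from $M$;
\item outside an $\OO(n^{-2})$-neighbourhood of $M$, $\widehat F$ equals $+1$ on $K$ and $-1$ elsewhere;
\item $\widehat F(x)$ is computed in $\OO(d^3\log d)$ operations, with an absolute constant.
\end{itemize}
Every deterministic algorithm reaching the Hausdorff distance $\OO(n^{-2})$ needs $\Omega(n^{d-1})$ calls, even if $K$ is known to be the intersection of a ball and a half-space.
\end{theorem}

\subsection{Charts in which the domain is convex.}

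Put $s=\sqrt{r\rho}$. The map
\[
\Phi_c(x)=\frac{2s(x-c)}{s^2+|x-c|^2}
\]
is the classical passage from the Poincar\'e model to the Klein model of hyperbolic space. It is a homeomorphism from the closed ball $\mathcal B(c,s)$ onto the closed unit ball, and a diffeomorphism between their interiors.

\begin{lemma}\label{lem:klein}
If $K$ satisfies (i) and contains $\mathcal B(c,\rho/2)$, then $K_c=\Phi_c(K\cap\mathcal B(c,s))$ is convex.
\end{lemma}

\noindent\textbf{Proof.} Take $c$ as the origin and $s$ as the unit of length. An open ball of centre $p$ and radius $r$ which misses $K$ has $|p|\ge r+\rho/2$. Hence $a=|p|^2-r^2-1\ge0$. A point $x$ lies outside this ball if and only if $2\langle p,x\rangle\le|x|^2+1+a$. For $|x|\le1$ and $u=\Phi_c(x)$, dividing by $1+|x|^2$ turns this into
\[
\langle p,u\rangle\le1+\frac a2\Big(1+\sqrt{1-|u|^2}\Big).
\]
The right-hand side is concave in $u$. So $K_c$ is an intersection of convex sets. $\square$

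\subsection{Proof of Theorem \ref{th:set}.}

\paragraph{Finding the charts.} Take a lattice whose cubes have a fixed diameter less than $\rho/8$, and query its $\OO(1)$ points in $X$. Call a lattice point $c$ \emph{deep} if all the lattice points of $\mathcal B(c,3\rho/4)$ are in $K$. In that case $\mathcal B(c,\rho/2)\subset K$. Indeed, by (i), a point of this ball outside $K$ would lie in a ball of radius $\rho/8$ missing $K$, and that ball would contain a lattice point of $\mathcal B(c,3\rho/4)$.

A lattice point within $\rho/8$ of the centre of a ball given by (ii) is deep. Since $\rho\le s$, each lattice cube meeting $K$ is contained in $\mathcal B(c,3s/4)$ for a deep point $c$. We assign such a point to every cube meeting $X$ which has one. The other cubes miss $K$, and their points get the label $-1$.

\paragraph{Labelling a point.} For a deep $c$, the convex body $K_c$ contains $\mathcal B(0,\rho/(2s))$. Its gauge $g_c$ is therefore convex and $\OO(1)$-Lipschitz. For $v\ne0$, we have $g_c(v)\le a$ if and only if $a\ge|v|$ and $\Phi_c^{-1}(v/a)\in K$. A comparison thus costs at most one call.

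After rescaling, apply Proposition \ref{prop:oracle} to $g_c$ on the hyperplanes of the $2d$ facets of $[-1,1]^d$, and extend the result by homogeneity. With $\OO(n^{d-1})$ calls in total, this gives functions $\hat g_c$ within $\OO(n^{-2})$ of $g_c$ on the unit ball. A point $x$ of a cube assigned to $c$ gets the label $+1$ if $\hat g_c(\Phi_c(x))\le1$, and $-1$ otherwise.

We may assume $n$ larger than a constant. If the label of $x$ is wrong, then $u=\Phi_c(x)$ satisfies $|g_c(u)-1|\lesssim n^{-2}$ and $|u|\le24/25$. The point $u/g_c(u)$ of $\partial K_c$ is within $\OO(n^{-2})$ of $u$. It lies in $\mathcal B(0,49/50)$, where $\Phi_c^{-1}$ is Lipschitz, and its preimage is in $M$. So $x$ is within $\OO(n^{-2})$ of $M$.

\paragraph{The manifold.} Let $\widehat F$ interpolate the labels linearly on the Kuhn triangulation of the lattice $n^{-2}\Z^d$. Its zero set $\widehat M$ is the K-resistar of \cite{Deffuant} whose boundary points are the midpoints of the edges with opposite labels. This fine lattice is never stored. To compute $\widehat F(x)$, we find the simplex of $x$ by sorting $d$ fractional parts, and we label its $d+1$ vertices. Each label takes the choice of a chart and of a facet, and then $h_d$ grids, that is $\OO(d^2\log d)$ operations.

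Let $x\in\widehat M$. The smallest face of the triangulation containing $x$ has an edge $[v_-,v_+]$ with labels $-1$ and $+1$. The simplices containing this face form a neighbourhood of $x$. On all of them, the derivative of $\widehat F$ along $v_+-v_-$ equals $2$. Hence $\widehat M$ is a Lipschitz graph near $x$, and it is a manifold without boundary. It is compact because the labels are $-1$ far from $X$.

\paragraph{The Hausdorff distance.} There is $\delta\lesssim n^{-2}$ such that, if $x$ is farther than $\delta$ from $M$, all the vertices of its simplex are on its side of $M$ and are correctly labelled. Then $\widehat F(x)=\pm1$, with the correct sign. In particular, $\widehat M$ lies within $\delta$ of $M$.

Conversely, let $x\in M$. By (i) and a limit argument, $x$ is on the boundary of an open ball of radius $r$ missing $K$. Moreover, $x\in\mathcal B(c,3s/4)$ for a deep $c$. The map $\Phi_c$ is bi-Lipschitz on this ball, and $K_c$ contains the convex hull of $\Phi_c(x)$ and $\mathcal B(0,\rho/(2s))$. So within $\OO(\delta)$ of $x$ there are a point of $K$ and a point outside $K$, both farther than $\delta$ from $M$. The function $\widehat F$ vanishes between them.

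\paragraph{Optimality of the number of calls.} The ball inscribed in $X$ has $\gtrsim\delta^{-(d-1)/2}$ disjoint caps of any small height $\delta$. The ball, with or without one open cap, is convex and contains the concentric ball of radius $1/4$. A homothety of ratio $4\rho$ centred at any of its points shows that it satisfies (ii), because $2\rho\le\frac12\sqrt{r\rho}$. An algorithm making fewer calls than there are caps misses one of them when it is run on the whole ball. It then gives the same output for two boundaries at Hausdorff distance at least $\delta$. Taking $\delta$ equal to three times the required accuracy concludes the proof. $\square$

%=====================================================================
\section{Discussion - conclusion}
%=====================================================================

For thick intersections of smooth domains, corners change neither the order of the accuracy nor the order of the memory, and the bounds do not depend on the number of domains. Their cost appears in the depth. One grid gives the second order on smooth graphs, whereas convex graphs need exactly $h_d$ nested grids. In the dimensions $3$ to $9$ tested in \cite{Deffuant}, this means three or four.

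The upper bound of Theorem \ref{th:main} also holds for a difference $f_1-f_2$ of convex $1$-Lipschitz functions. Indeed, the second differences of $f_1$ and $f_2$ are bounded by those of $f_1+f_2$, so the tree built for $(f_1+f_2)/2$ suits both. Graphs with re-entrant corners of this type can therefore be stored at the same cost. Proposition \ref{prop:oracle} does not extend to them, because a pyramid of size $n^{-2}$ can be hidden at about $n^{2k}$ places on a flat graph.

The lower bounds concern trees of convex cells which approximate a graph, with affine functions in the leaves. They do not cover structures with shared nodes or default entries, nor trees which also cut along the last coordinate. Whether such structures can use fewer levels remains open. Finally, the constants in the size bounds grow quickly with $d$, and the construction has not been implemented. Reducing them is the next step towards using it in viability algorithms.

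\end{document}
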